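\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{The Price of a Point Estimate:\\ Plug-in Index Policies Under Generalized Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller samples from $N\ge2$ populations with unknown densities in a family $\F$, and wishes to favor those of highest score. Cowan and Katehakis proposed a general policy for this problem: estimate each density by a member of $\F$, and use as an index the best score in a Kullback--Leibler ball around the estimate. We determine how far this policy extends. Under mild conditions, a single estimator makes it Uniformly Fast for all scores if and only if $\F$ is closed under normalized geometric means. For any other family, every estimator incurs polynomially many sub-optimal activations under some score. The best worst-case exponent is exactly $1-1/\kappa$, for a geometric constant $\kappa$ of the family, and $\kappa$ is the least factor by which the ball must be inflated to restore logarithmic growth. In one-parameter families we give a formula for $\kappa$ and show that no monotone index does better. We also show that, for the classical ranking alone, estimators with an influence function succeed only in exponential families. For Laplace bandits with maximum likelihood estimates the loss is $n^{1/2+o(1)}$. Whatever the estimator, it can exceed $n^{0.58}$ for Cauchy bandits, and it can be nearly linear for Pareto bandits shifted to the origin.
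\end{abstract}

\noindent{\bf Keywords:} Multi-armed Bandits, Upper Confidence Bound, Log-convex Families, Large Deviations of Estimators

\section{Introduction and Summary}

Let $\F$ be a family of probability densities on $\R$, ranked by a score $s:\F\to\R$. Each of $N\ge2$ independent bandits produces i.i.d.\ samples from an unknown density $f_i\in\F$. A bandit is optimal if its score equals $s^*=\max_i s(f_i)$. For a policy $\pi$, write $T^i_\pi(n)$ for the number of activations of bandit $i$ by time $n$, and $T^o_\pi(n)$ for the total over the sub-optimal bandits. For given bandits, the \emph{exponent} of $\pi$ is
\[
\gamma(\pi)=\limsup_n\frac{\ln\left(1+\E[T^o_\pi(n)]\right)}{\ln n}.
\]
A policy is \emph{Uniformly Fast} (UF) if its exponent is zero for every choice of bandits.

Let $\I$ denote Kullback--Leibler divergence, and let $\M_f(\rho)=\inf\{\I(f,g):g\in\F,\ s(g)>\rho\}$. Extending \cite{LR,BK}, Cowan and Katehakis \cite{CK} showed under their Conditions B1 and B2 that a UF policy satisfies
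\begin{equation}\label{eq:ck}
\liminf_n \frac{\E[T^i_\pi(n)]}{\ln n}\ge\frac1{\M_{f_i}(s^*)}\qquad\text{for each sub-optimal } i.
\end{equation}
A policy whose limit always equals this bound is \emph{asymptotically optimal}. Their candidate takes an estimate $\hat f^i_t\in\F$ from the first $t$ samples of bandit $i$ and forms, with $c=1$, the index
\begin{equation}\label{eq:index}
u_i(n,t)=\sup\left\{s(g): g\in\F,\ \I(\hat f^i_t,g)<\frac{c\ln n}{t-\tilde d(t)}\right\},
\end{equation}
where $\tilde d(t)=o(t)$ is a small-sample correction. They proved optimality under a tail bound on the estimator, their Condition R3, which they suggest is commonly met by natural estimators. They verified it for Pareto, uniform and normal families, each time with a standard estimator that makes no use of the score.

We ask for which families such an estimator exists, and what is lost when it does not. The families of \cite{CK} have something in common. Each is \emph{log-convex}: the normalization of $f^{1-\lambda}g^{\lambda}$ belongs to the family whenever $f$ and $g$ do, $0<\lambda<1$, and the product has positive integral. We show that this is the deciding property. Section \ref{sec:general} defines a constant $\kappa\in[1,\infty]$, equal to $1$ exactly for log-convex families, and proves under two regularity conditions that
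\begin{equation}\label{eq:main}
\min_{\text{estimators}}\ \ \sup_{\text{scores, bandits}}\ \gamma(\pi_c)=\left(1-\frac c\kappa\right)^+ .
\end{equation}
Here $\pi_c$ is the policy with index \eqref{eq:index}, and the equality holds for every $c\ge1$ and every correction $\tilde d$. Theorem \ref{thm:lower} is the lower bound. Theorem \ref{thm:upper} constructs a matching estimator, which is asymptotically optimal when $\kappa=1$. The loss is due to the policy and not to the bandit problem: Proposition \ref{prop:tailored} recovers \eqref{eq:ck} with an estimator that knows the score and reports a high-scoring density whenever the data fit the model badly.

Section \ref{sec:one} treats one-parameter families. There $\kappa$ is explicit, and the two scores $\pm\theta$ suffice for the lower bound. No monotone index built on a common estimator can guarantee less than $\kappa$ times the bound \eqref{eq:ck} for both (Theorem \ref{thm:two}). For the single score $\theta$, an estimator with an influence function makes $\pi_1$ UF only in an exponential family (Theorem \ref{thm:single}). Section \ref{sec:examples} works out i) Laplace, ii) Cauchy and iii) shifted Pareto bandits.

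Among related work, the index \eqref{eq:index} with the mean as score is essentially the generic KL-UCB index of Capp\'e et al.\ \cite{Cappe}, who prove optimality for one-parameter exponential families and finitely supported laws. Maillard \cite{Maillard} gives boundary crossing bounds for it in multi-parameter exponential families. Ramdas \cite{Ramdas} has recently characterized, for the mean, the families in which \emph{some} policy attains \eqref{eq:ck}. The failures of such indices known to us come from too little exploration \cite{AMS}, from a small-sample effect that $\tilde d$ removes \cite{CHK}, or from a misspecified model \cite{FG}. The failures shown here occur in correctly specified models and survive every $\tilde d$. Lemma \ref{lem:starve} is a change of measure of the kind used by Fan and Glynn \cite{FG}; see also \cite{PA}.

The closest antecedent lies in estimation theory. Kester and Kallenberg \cite{KK} showed that maximum likelihood has the optimal large deviation rate in exponential families with a convex parameter set, and that curved families generally have no optimal estimator; Fu \cite{Fu} relates the deficit to curvature. Our dichotomy is a bandit counterpart of theirs. Proposition \ref{prop:convex} rests on an inequality of Csisz\'ar and Mat\'u\v s \cite{CM}, and the factor two in Section \ref{sec:examples} reflects the tail behavior of location estimators studied by Jure\v ckov\'a \cite{Jur}. To our knowledge the exact constant $\kappa$, the estimator attaining it, and the consequences for bandits are new.

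\section{Plug-in Policies and the Geometry of $\F$}\label{sec:general}

We give $\F$ the topology of weak convergence, with L\'evy metric $\nu$. A \emph{score} is a continuous function on $\F$. By Pinsker's inequality, $s(g)\to s(f)$ if $\I(g,f)\to0$ or $\I(f,g)\to0$. A score is \emph{regular} if it does not attain its supremum and $\M_f(\rho)$ is continuous in each of $f$ and $\rho<\sup s$. When $\I$ is finite on $\F$, regular scores satisfy Conditions B1, B2 and R1 of \cite{CK}.

Fix $c\ge1$, a non-decreasing $\tilde d\ge0$ with $\tilde d(t)=o(t)$, and $n_0\ge1$ such that $t>\tilde d(t)$ for $t\ge n_0$. An \emph{estimator} is a sequence of measurable maps $\hat f_t:\R^t\to\F$. We call it \emph{consistent} if, almost surely under each $f\in\F$, the divergences $\I(\hat f_t,f)$, $t\ge n_0$, are finite and tend to $0$. We write $\bP_q$ when samples are drawn from a density $q$, which need not lie in $\F$.

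\medskip
\noindent\textbf{Policy $\pi_c$ (PLUG-IN UCB)}
\begin{itemize}
\item[i)] Begin with $n_0$ samples from every bandit.
\item[ii)] At each later time $n+1$, activate a bandit maximizing the index $u_i(n,T^i(n))$ of \eqref{eq:index}. Ties may be resolved in any way.
\end{itemize}
Directly from the definitions, $u_i(n,t)\ge s(\hat f^i_t)$, and
\begin{equation}\label{eq:dual}
u_i(n,t)\le\rho\iff \M_{\hat f^i_t}(\rho)\ge\frac{c\ln n}{t-\tilde d(t)} .
\end{equation}

We use two conditions on $\F$. The lower bound needs only the first.
\begin{itemize}
\item \textbf{Condition C1:} $\F$ has no isolated points, and it contains every density that is a weak limit of its members.
\item \textbf{Condition C2:} $\I$ is finite and continuous on $\F\times\F$.
\end{itemize}
Both hold for the normal, gamma and beta families, and for the Laplace and Cauchy location families. Condition C1 also holds for the unrestricted Pareto family and for uniform laws on intervals.

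Recall that $\I$ is jointly lower semicontinuous \cite[Lemma 1.4.3]{DE}, and that data processing gives
\begin{equation}\label{eq:dp}
p(E)\ln\frac1{f(E)}\le \I(p,f)+\ln2
\end{equation}
for every event $E$. So for compact $K\subset\F$ and $D<\infty$, the laws within divergence $D$ of some member of $K$ form a tight, closed set, and all have densities. Hence, under C1,
\begin{equation}\label{eq:compact}
\{h\in\F:\I(h,f)\le D\text{ for some }f\in K\}\quad\text{is compact.}
\end{equation}

For an arbitrary density $q$ and $k\ge1$, let
\[
H_k(q)=\{h\in\F:\ \I(h,f)\le k\,\I(q,f)\ \text{ for all }f\in\F\}.
\]
The \emph{distortion} of $\F$ is
\[
\kappa=\inf\{k\ge1: H_k(q)\ne\emptyset\text{ for every density }q\}\in[1,\infty].
\]
Data resembling $q$ carry $\I(q,f)$ units of evidence per sample against $f$. A controller who replaces the data by an estimate $h$ acts as though they carried $\I(h,f)$. The distortion is the least factor by which she must sometimes overstate the evidence. Under C1 the sets $H_k(q)$ are nested and compact, unless $\I(q,\cdot)\equiv\infty$, when they equal $\F$. So if $\kappa<\infty$, then $H_\kappa(q)\neq\emptyset$ for every $q$.

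\begin{proposition}\label{prop:convex}
Under Condition C1, $\kappa=1$ if and only if $\F$ is log-convex.
\end{proposition}
\begin{proof}
Let $0<\lambda<1$, $Z=\int f^{1-\lambda}g^\lambda>0$ and $q_\lambda=f^{1-\lambda}g^\lambda/Z$. For every density $p$,
\begin{equation}\label{eq:identity}
(1-\lambda)\I(p,f)+\lambda\I(p,g)=\I(p,q_\lambda)-\ln Z .
\end{equation}
If $\kappa=1$ and $f,g\in\F$, take $h\in H_1(q_\lambda)$. Comparing \eqref{eq:identity} at $p=h$ and $p=q_\lambda$ gives $\I(h,q_\lambda)\le0$. Thus $q_\lambda=h\in\F$.

For the converse we follow \cite{CM}. Let $\F$ be log-convex. We may assume that $m=\inf_{f\in\F}\I(q,f)$ is finite. For $f,g\in\F$ at finite divergence from $q$, we have $Z>0$, and \eqref{eq:identity} with $p=q$ gives
\[
-\ln\int f^{1-\lambda}g^\lambda\le(1-\lambda)\I(q,f)+\lambda\I(q,g)-m .
\]
With $\lambda=1/2$, this shows that a sequence minimizing $\I(q,\cdot)$ is Cauchy in Hellinger distance. Its limit $h$ lies in $\F$ by C1. Letting $f$ run along the sequence, we get $-\lambda^{-1}\ln\int h^{1-\lambda}g^\lambda\le\I(q,g)-m$. The left side is the R\'enyi divergence of order $1-\lambda$, which tends to $\I(h,g)$ as $\lambda\downarrow0$ \cite{vEH}. Hence $h\in H_1(q)$.
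\end{proof}

\subsection{The Lower Bound}

An optimal bandit whose index falls too low is not sampled, so its estimate cannot improve. The next lemma weighs the length of this wait against its probability. The proof is in the Appendix.

\begin{lemma}\label{lem:starve}
Let $\pi$ follow steps i) and ii) with any indices $u_i(n,t)$ that are determined by the first $t$ samples of bandit $i$ and are non-decreasing in $n$. Let bandit $1$ be the only optimal bandit. Let $q$ be a density with $r=\I(q,f_1)<\infty$, let $R>0$, and put $n_t=\lfloor e^{Rt}\rfloor$. Suppose that for some level $\rho$ and some infinite set $\mathcal T$ of integers:
\begin{itemize}
\item[a)] almost surely, once $n$ is large enough, $u_2(n,l)>\rho$ for all $l\ge n_0$;
\item[b)] $\inf_{t\in\mathcal T}\bP_q\left(u_1(n_t,t)\le\rho\right)>0$.
\end{itemize}
Then $\E[T^o_\pi(n_t)]\ge n_t^{1-r/R-o(1)}$ as $t\to\infty$ in $\mathcal T$.
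\end{lemma}

\begin{corollary}\label{cor:starve}
Let the estimator be consistent, let bandit $1$ be the only optimal bandit, and let $\rho<s(f_2)$. If $\limsup_t\bP_q(\M_{\hat f_t}(\rho)\ge D)>0$ for a density $q$ and some $D\in(0,\infty)$, then
\[
\gamma(\pi_c)\ge1-\frac{c\,\I(q,f_1)}{D}.
\]
If the hypothesis holds with $\liminf$, so does the conclusion, with $\liminf$ in the definition of $\gamma$.
\end{corollary}
\begin{proof}
We may assume $\I(q,f_1)<\infty$. Almost surely, $u_2(n,l)\ge s(\hat f^2_l)>\rho$ for all but finitely many $l$. For each remaining $l$, the divergence $\I(\hat f^2_l,f_2)$ is finite, so $u_2(n,l)\ge s(f_2)$ for large $n$. This is a). By \eqref{eq:dual} and $\tilde d(t)=o(t)$, b) holds for every $R<D/c$. Let $R\uparrow D/c$. For the last claim, $\mathcal T$ contains all large integers, $T^o$ is non-decreasing, and $\ln n_{t+1}/\ln n_t\to1$.
\end{proof}

\begin{theorem}\label{thm:lower}
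Assume Condition C1, and let $\gamma_0<1-c/\kappa$. For every consistent estimator and every $\tilde d$, there are a bounded score and a pair of bandits for which $\gamma(\pi_c)>\gamma_0$.
\end{theorem}
\begin{proof}
We may assume $\kappa>c$. Choose $k\in(c,\kappa)$ with $1-c/k>\gamma_0$, and $q$ with $H_k(q)=\emptyset$. Then $q\notin\F$. As $f$ ranges over the members of $\F$ with $\I(q,f)<\infty$, the compact sets $\{h\in\F:\I(h,f)\le k\I(q,f)\}$ have empty intersection. So there are $g_1,\dots,g_m\in\F$, with $r_j=\I(q,g_j)\in(0,\infty)$, such that
\begin{equation}\label{eq:finite}
\text{no }h\in\F\text{ satisfies }\I(h,g_j)\le kr_j\text{ for all }j .
\end{equation}

Consider the scores $s_j=-\nu(\cdot,g_j)$, and let $\M^j$ be the function $\M$ for $s_j$. We claim that for some $\epsilon>0$, each $h\in\F$ has $\M^j_h(-\epsilon)\ge kr_j$ for at least one $j$. Otherwise there are sequences $h_l$ and $g_{j,l}\to g_j$ in $\F$ with $\I(h_l,g_{j,l})<kr_j$ for all $j$ and $l$. By \eqref{eq:compact}, the $h_l$ have a limit point in $\F$. By lower semicontinuity, it contradicts \eqref{eq:finite}.

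Apply the claim to $h=\hat f_t$. By the pigeonhole principle, some $j$ satisfies
\[
\bP_q\left(\M^j_{\hat f_t}(-\epsilon)\ge kr_j\right)\ge 1/m\qquad\text{for infinitely many }t.
\]
Take the score $s_j$, the density $f_1=g_j$, and any $f_2\in\F$ with $0<\nu(f_2,g_j)<\epsilon$. Corollary \ref{cor:starve} with $\rho=-\epsilon$ and $D=kr_j$ gives $\gamma(\pi_c)\ge1-c/k$.
\end{proof}

Adding copies of $f_2$ gives the same bound for any $N$. The scores $s_j$ attain their suprema, so they are not regular. In the one-parameter model of Section \ref{sec:one} we obtain the same bound from regular scores.

\subsection{Attaining the Bound}

We first record what a tail bound on the estimator implies for the policy. The proof, in the Appendix, splits the activations as in \cite[Lemma 1]{CK}.

\begin{lemma}\label{lem:upper}
Fix a score and an estimator. Suppose there are $k\ge1$, a sequence $0\le b_t=o(t)$, and constants $C_f$ such that, for all $f\in\F$, $x>0$ and $t$,
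\begin{align}
&\textstyle\sum_{l}\bP_f\big(\I(\hat f_l,f)>x\big)<\infty,\label{eq:sum}\\
&\bP_f\big(\I(\hat f_t,f)\ge x,\ s(\hat f_t)<s(f)\big)\le C_f\,e^{b_t-tx/k}.\label{eq:tail}
\end{align}
Then $\gamma(\pi_c)\le(1-c/k)^+$ for all $c$, all $\tilde d$ and all bandits. If moreover the score is regular, $\tilde d\ge1$ and $\tilde d(t)/(b_t+\ln t)\to\infty$, then $\limsup_n\E[T^i_{\pi_k}(n)]/\ln n\le k/\M_{f_i}(s^*)$ for each sub-optimal $i$.
\end{lemma}

We would like to report a member of $H_\kappa(\hat p_t)$, where $\hat p_t$ is the empirical law. Since $\hat p_t$ has no density, we group the data. The $m$th partition divides $[-m,m)$ into intervals of length $2^{-m}$ and has the two tails as further cells. Let $\I_m(p,f)$ be the divergence between the cell probabilities of $p$ and $f$. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:cells}
Assume C1 and C2. Let $K\subset\F$ be compact and $\epsilon>0$. For all large $m$, the following hold for every law $p$ on $\R$.
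\begin{itemize}
\item[a)] If $\kappa<\infty$, some $h\in\F$ satisfies $\I(h,f)\le\kappa\,\I_m(p,f)+\epsilon$ for all $f\in K$.
\item[b)] If $h\in K$ and $\I_m(p,h)\le1/m$, then $\I(h,f)\le\I_m(p,f)+\epsilon$ for all $f\in K$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:upper}
Assume C1, C2 and $\kappa<\infty$. There are a consistent estimator and a correction $\tilde d_0$, both determined by $\F$ alone, with the following properties for every score and every choice of bandits.
\begin{itemize}
\item[i)] For all $c$ and $\tilde d$, we have $\gamma(\pi_c)\le(1-c/\kappa)^+$.
\item[ii)] If the score is regular and $\tilde d=\tilde d_0$, then for each sub-optimal $i$,
\[
\limsup_n\frac{\E[T^i_{\pi_\kappa}(n)]}{\ln n}\le\frac{\kappa}{\M_{f_i}(s^*)} .
\]
\end{itemize}
\end{theorem}
\begin{proof}
Fix $f_0\in\F$. The compact sets $K_j=\{h\in\F:\I(h,f_0)\le j\}$ increase to $\F$. Choose $m_j\ge j$ so that Lemma \ref{lem:cells} holds with $K=K_j$ and $\epsilon=1/j$, and let $a_j\ge m_j$ be the number of cells of that partition. Let $j(t)$ be the largest $j\le t$ with $a_j\le t^{1/4}$, or $1$ if there is none. Then $j(t)\to\infty$, and
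\[
b_t=a_{j(t)}\ln(t+1)+t/j(t)=o(t).
\]

Write $j=j(t)$ and $m=m_j$. For each possible vector of cell counts, select one $h$ as in Lemma \ref{lem:cells}a) with $p=\hat p_t$. This defines $\hat f_t$. The method of types \cite[Section 11.2]{CT} gives, for every real $y$,
\begin{equation}\label{eq:types}
\bP_f\left(\I_m(\hat p_t,f)\ge y\right)\le(t+1)^{a_j}e^{-ty}.
\end{equation}
Taking $y=(x-1/j)/\kappa$, we find that
\[
\bP_f\big(\I(\hat f_t,f)\ge x\big)\le e^{b_t-tx/\kappa}\qquad\text{whenever }f\in K_{j(t)} .
\]
For a given $f$ this covers all but finitely many $t$. For each remaining $t$, the variable $\I(\hat f_t,f)$ takes finitely many values, all finite, so the same bound holds after multiplication by a constant $C_f$. This proves \eqref{eq:sum} and \eqref{eq:tail} with $k=\kappa$ for every score. Consistency follows by Borel--Cantelli.

Let $\tilde d_0$ be the least concave majorant of $\sqrt{t(1+b_t+\ln t)}$. It is non-decreasing, at least $1$, and $o(t)$, and $\tilde d_0(t)/(b_t+\ln t)\to\infty$. Lemma \ref{lem:upper} now gives both claims.
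\end{proof}

Together with Proposition \ref{prop:convex}, the two theorems give the announced characterization.

\begin{corollary}\label{cor:main}
Under C1 and C2, formula \eqref{eq:main} holds, the minimum being over consistent estimators. Some consistent estimator makes $\pi_1$ UF for every score if and only if $\F$ is log-convex. In that case one estimator and one correction make $\pi_1$ asymptotically optimal for every regular score.
\end{corollary}

When $\kappa=\infty$, the upper bound in \eqref{eq:main} requires only that a consistent estimator exist. The next result provides one.

\subsection{Estimators Tailored to the Score}

Theorem \ref{thm:lower} fixes the estimator before the score. This order cannot be reversed.

\begin{proposition}\label{prop:tailored}
Assume C1 and C2. For each score there is a consistent estimator with which $\pi_1$ is UF. If the score is regular, $\pi_1$ is then asymptotically optimal for a suitable $\tilde d$.
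\end{proposition}
\begin{proof}
Keep $K_j$, $j$, $m$ and $b_t$ from the last proof. If some $h\in K_j$ has $\I_m(\hat p_t,h)\le1/m$, report such an $h$, chosen according to the cell counts. Otherwise report a fixed maximizer of $s$ on $K_j$.

Let $t$ be large enough that $f\in K_j$ and $a_j\le t^{1/4}$. The inequality $s(\hat f_t)<s(f)$ is possible only in the first case, where $\I(\hat f_t,f)\le\I_m(\hat p_t,f)+1/j$ by Lemma \ref{lem:cells}b). So \eqref{eq:types} gives \eqref{eq:tail} with $k=1$, the small $t$ being handled as before. Also, $\I_m(\hat p_t,f)\le1/m$ implies $\I(\hat f_t,f)\le2/j$. By \eqref{eq:types}, this fails with probability at most $(t+1)^{t^{1/4}}\exp(-t^{3/4})$, which gives \eqref{eq:sum} and consistency. Apply Lemma \ref{lem:upper} and \eqref{eq:ck}.
\end{proof}

So a lower bound for a single score must restrict the estimator. Below we do this in three ways: by requiring an influence function, by taking maximum likelihood, and by requiring equivariance.

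\section{The One-Parameter Model and Monotone Indices}\label{sec:one}

Let $\F=\{f_\theta:\theta\in\Theta\}$, where $\Theta$ is an open interval. Write $\I(y,\theta)=\I(f_y,f_\theta)$ and $\hat f_t=f_{\hat\theta_t}$. Throughout this section we assume the following.
\begin{itemize}
\item \textbf{Condition M:} C1 and C2 hold, $\theta\mapsto f_\theta$ is a homeomorphism, and $\I(y,\theta)$ does not decrease when either argument moves away from the other.
\end{itemize}
For the score $\theta$ and $\rho\in\Theta$, the value $\M_{f_y}(\rho)$ is $\I(y,\rho)$ if $y<\rho$, and $0$ otherwise. So this score is regular, as is $-\theta$. The distortion can be read from triples of parameters.

\begin{proposition}\label{prop:formula}
If $1\le k<\kappa$, there are a density $q$ and parameters $\theta_-<y<\theta_+$ with
\begin{equation}\label{eq:triple}
k\,\I(q,f_{\theta_-})<\I(y,\theta_-)\qquad\text{and}\qquad k\,\I(q,f_{\theta_+})<\I(y,\theta_+).
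\end{equation}
Moreover,
\begin{equation}\label{eq:formula}
\kappa=\sup_{\theta_-<y<\theta_+}\ \inf_{0<\lambda<1}\ \frac{(1-\lambda)\I(y,\theta_-)+\lambda\I(y,\theta_+)}{-\ln\int f_{\theta_-}^{1-\lambda}f_{\theta_+}^{\lambda}} .
\end{equation}
\end{proposition}
\begin{proof}
Take $q$ with $H_k(q)=\emptyset$. When $\I(q,f_\theta)<\infty$, the set $\{y:\I(y,\theta)\le k\I(q,f_\theta)\}$ is a compact interval containing $\theta$. These intervals have no common point, so two of them are disjoint. Any $y$ strictly between those two gives \eqref{eq:triple}.

By \eqref{eq:identity}, the ratio in \eqref{eq:formula} is always at least $1$, and it is at least $k$ under \eqref{eq:triple}. So the right side of \eqref{eq:formula} is at least $\kappa$.

Conversely, fix a triple and let $k\ge1$ be less than its infimum over $\lambda$. Suppose no $q$ satisfies \eqref{eq:triple}. The points of $\R^2$ that dominate $(\I(q,f_{\theta_-}),\I(q,f_{\theta_+}))$ for some $q$ form a convex set. It misses the open quadrant below $(\I(y,\theta_-),\I(y,\theta_+))/k$. A separating line gives $\lambda\in[0,1]$ such that
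\[
k\left[(1-\lambda)\I(q,f_{\theta_-})+\lambda\I(q,f_{\theta_+})\right]\ge(1-\lambda)\I(y,\theta_-)+\lambda\I(y,\theta_+)
\]
for all $q$ with both divergences finite. The choices $q=f_{\theta_\pm}$ exclude $\lambda\in\{0,1\}$. Taking for $q$ the geometric mean $q_\lambda$ then contradicts the choice of $k$, by \eqref{eq:identity}. Hence some $q$ satisfies \eqref{eq:triple}. By monotonicity, no parameter on either side of $y$ lies in $H_k(q)$, so $k\le\kappa$.
\end{proof}

One might hope to avoid the loss by changing the shape of the index. Call $U(z,t,n)$ a \emph{monotone index} for $s$ if it is non-decreasing in $z$ and $n$, non-increasing in $t$, and
\[
U(z,t,n)\ge z,\qquad \lim_nU(z,t,n)\ge\sup s,\qquad \lim_nU(z,\lceil n/2\rceil,n)=z .
\]
Its policy follows steps i) and ii) with $u_i(n,t)=U(s(\hat f^i_t),t,n)$.

\begin{theorem}\label{thm:two}
Fix a consistent estimator.
\begin{itemize}
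\item[i)] The score in Theorem \ref{thm:lower} can be taken to be $\theta$ or $-\theta$.
\item[ii)] Choose any monotone index for $\theta$ and any monotone index for $-\theta$. Suppose that both policies satisfy $\limsup_n\E[T^i(n)]/\ln n\le C/\M_{f_i}(s^*)$ for every pair of bandits in which $i$ is sub-optimal. Then $C\ge\kappa$.
\end{itemize}
\end{theorem}

Part ii) is sharp by Theorem \ref{thm:upper}. Indeed $t-\tilde d_0(t)$ is eventually increasing, so for large $n_0$ the index of $\pi_\kappa$ is monotone.

\begin{proof}
If $\kappa=1$, then i) is trivial and ii) follows from \eqref{eq:ck}. Let $1\le k<\kappa$, and take $q,\theta_\pm,y$ from \eqref{eq:triple}. After reversing the parameter if necessary, $\bP_q(\hat\theta_t\le y)\ge1/2$ for infinitely many $t$. We use the score $\theta$. Put $r=\I(q,f_{\theta_+})$ and choose $\rho\in(y,\theta_+)$ with $\I(y,\rho)>kr$. By the \emph{test pair} we mean two bandits with parameters $\theta_1=\theta_+$ and a fixed $\theta_2\in(\rho,\theta_+)$.

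i) If $\hat\theta_t\le y$, then $\M_{\hat f_t}(\rho)\ge\I(y,\rho)$. Corollary \ref{cor:starve} gives $\gamma(\pi_c)\ge1-c/k$ on the test pair, and $k<\kappa$ was arbitrary.

ii) Suppose $C<\kappa$, and take $k>C$ above. Choose $R>r$ and $y<y'<\rho'<\rho''<\rho$ with $\I(y',\rho')>CR$. Let $n_t=\lfloor e^{Rt}\rfloor$. We first prove the deterministic inequality
\begin{equation}\label{eq:low}
U(y,t,n_t)\le\rho\qquad\text{for all large }t .
\end{equation}

Run the policy on an auxiliary pair with parameters $\theta_1=y'$ and $\theta_2=\rho'$. Both bandits are almost surely sampled infinitely often. Otherwise the index of the abandoned bandit would approach at least $\sup\Theta$, while by consistency the other index would eventually stay below a point of $\Theta$. Hence, with probability tending to $1$, the current estimates satisfy $\hat\theta^1\ge y$ and $\hat\theta^2\le\rho''$ at all times $n\ge n_t$.

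By hypothesis, $\E[T^1(2n_t)]\le(CR/\I(y',\rho')+o(1))\,t$. Markov's inequality shows that $\bP(T^1(2n_t)\le t)$ stays bounded away from $0$. So for large $t$ there is a sample path on which both events occur. On that path, since $n_t>2t$, bandit $2$ is chosen at some time $n+1$ with $n_t\le n<2n_t$, and $T^2(n)\ge n/2$. Therefore
\[
U(y,t,n_t)\le U(\hat\theta^1,T^1(n),n)\le U(\hat\theta^2,T^2(n),n)\le U(\rho'',\lceil n/2\rceil,n).
\]
The right side tends to $\rho''<\rho$, which proves \eqref{eq:low}.

Now apply Lemma \ref{lem:starve} to the test pair. Hypothesis b) follows from \eqref{eq:low} and monotonicity in $z$. Hypothesis a) follows from consistency and $U\ge z$ for all but finitely many $l$, and from $\lim_nU>\rho$ for the others. The exponent is thus at least $1-r/R>0$, contradicting the assumed logarithmic bound.
\end{proof}

We turn to the single score $\theta$. Say that an estimator has an \emph{influence function} if for each $y\in\Theta$ there is a non-constant $\psi_y\in L_1(f_y)$ with the following property. For every bounded $v$ with $\E_y[v]=0$ and all small $\epsilon>0$, under the density $(1+\epsilon v)f_y$ the estimator converges in probability to a constant of the form
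\[
y+\epsilon\,\E_y[\psi_yv]+o(\epsilon).
\]
This is the usual first-order expansion for maximum likelihood, moment and quantile estimators in smooth models.

\begin{theorem}\label{thm:single}
Suppose a consistent estimator with an influence function makes $\pi_1$ UF for the score $\theta$, with some $\tilde d$. Then $\F$ is a one-parameter exponential family.
\end{theorem}
\begin{proof}
By C2 the densities have a common support. Fix $y<\theta$ and let $\ell=\ln(f_y/f_\theta)\in L_1(f_y)$. Suppose that $1,\psi_y,\ell$ are linearly independent. Then there is a bounded $v$ with $\E_y[v]=0$ and $\E_y[\psi_yv]=\E_y[\ell v]=-1$. Let $q=(1+\epsilon v)f_y$ with $\epsilon>0$ small. Then $\bP_q(\hat\theta_t\le y)\to1$, while
\[
\I(q,f_\theta)=\I(q,f_y)+\E_y[(1+\epsilon v)\ell]\le\epsilon^2\E_y[v^2]+\I(y,\theta)-\epsilon<\I(y,\theta).
\]
Choose $\rho\in(y,\theta)$ with $\I(y,\rho)>\I(q,f_\theta)$. Corollary \ref{cor:starve}, with $\theta_1=\theta$, $\theta_2\in(\rho,\theta)$ and $D=\I(y,\rho)$, gives $\gamma(\pi_1)>0$. This is a contradiction.

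So $\ln(f_y/f_\theta)$ lies in the span of $1$ and $\psi_y$ for all $\theta>y$. Let $V_y$ be the span of $1$ and all $\ln(f_\theta/f_{\theta'})$ with $\theta,\theta'\ge y$. These spaces have dimension at most $2$ and grow as $y$ decreases. Their union is therefore spanned by $1$ and a single function $\psi$. For any fixed $\theta_0$, we conclude that $f_\theta=f_{\theta_0}\exp(\eta(\theta)\psi-A(\theta))$ for some functions $\eta$ and $A$.
\end{proof}

\section{Three Examples of Curved Families}\label{sec:examples}

\subsection{Laplace Bandits: Ranking by the Mean}

Let $f_\theta(x)=\frac12e^{-|x-\theta|}$. The divergence between parameters at distance $a$ is $J(a)=a-1+e^{-a}$. We take the mean $\theta$ as the score, and the maximum likelihood estimator, which is a sample median.

\begin{theorem}
Let $1\le c\le2$. For every $\tilde d$ and every choice of Laplace bandits with a unique optimal bandit, $\E[T^o_{\pi_c}(n)]=n^{1-c/2+o(1)}$.
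\end{theorem}
\begin{proof}
If $\hat\theta_t\le\theta-a$, at least half of the samples lie in a set of probability $p=e^{-a}/2$. By the Chernoff bound this has probability at most $(4p(1-p))^{t/2}$, and
\[
4p(1-p)=e^{-a}(2-e^{-a})\le e^{-J(a)}.
\]
By symmetry, $\bP_f(\I(\hat f_t,f)\ge x)\le2e^{-tx/2}$. So the estimator is consistent, and Lemma \ref{lem:upper} with $k=2$ gives the upper bound.

Let bandit $1$ be optimal and fix $\rho<\theta_2$. Given $w\in(1/2,1)$, choose $L>0$ with $w(1-e^{-L}/2)>1/2$, and put $q=wf_{\theta_1-a}+(1-w)f_{\theta_1}$. By convexity $\I(q,f_{\theta_1})\le wJ(a)$. By the law of large numbers, $\bP_q(\hat\theta_t\le\theta_1-a+L)\to1$. For large $a$, the $\liminf$ form of Corollary \ref{cor:starve} therefore applies with $D=J(a-L-\theta_1+\rho)$. Let $a\to\infty$, so that $J(a)/D\to1$, and then let $w\downarrow1/2$.
\end{proof}

\subsection{Cauchy Bandits: Ranking by the Median}

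Let $f_\theta(x)=1/(\pi(1+(x-\theta)^2))$. These laws have no mean, so we rank them by the median $\theta$. The divergence at distance $a$ is $J(a)=\ln(1+a^2/4)$ \cite{CN}, and Condition M holds.

\begin{theorem}
The Cauchy location family has $\kappa>2.39$. For every consistent estimator and every $\tilde d$:
\begin{itemize}
\item[i)] under one of the scores $\pm\theta$, some pair of bandits has $\gamma(\pi_1)>0.58$;
\item[ii)] if the estimator commutes with all reflections $x\mapsto2y-x$, then under the score $\theta$ we have $\gamma(\pi_1)>1/2$ for every choice of bandits with a unique optimal bandit.
\end{itemize}
\end{theorem}
\begin{proof}
Let $q=\sqrt{f_{y-a}f_{y+a}}/Z$, which is symmetric about $y$. By \eqref{eq:identity}, $\I(q,f_{y\pm a})=-\ln Z$. Put $b=\sqrt{1+a^2}$. The substitution $z=(x-b^2/x)/2$ gives
\[
Z=\frac2\pi\int_0^\infty\frac{dx}{\sqrt{(x^2-b^2)^2+4x^2}}=\frac2\pi\int_0^\infty\frac{dz}{\sqrt{(z^2+1)(z^2+b^2)}}=\frac1{\mathrm{AGM}(1,b)},
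\]
where the last step is Gauss's formula for the arithmetic-geometric mean.

Every parameter is at distance at least $a$ from one of $y\pm a$. Hence $\kappa\ge J(a)/\ln\mathrm{AGM}(1,b)$. At $a=100$, the fourth arithmetic mean of the iteration is below $26.22$, and it bounds the limit from above. Thus $\kappa\ge\ln2501/\ln26.22>2.39$. Since $1-1/2.39>0.58$, Theorem \ref{thm:two} gives i).

For ii), let bandit $1$ be optimal, fix $\rho<\theta_2$, and take $y=\theta_1-a$. By symmetry $\bP_q(\hat\theta_t\le y)\ge1/2$. So for large $a$, Corollary \ref{cor:starve} applies with $D=J(a-\theta_1+\rho)=2\ln a+O(1)$. Restricting the last integral to $[1,b]$ gives $Z\ge(\ln b)/(\pi b)$. Hence $\I(q,f_{\theta_1})\le\ln a-\ln\ln a+O(1)$, which is less than $D/2$ for large $a$.
\end{proof}

\subsection{Shifted Pareto Bandits: Ranking by the Tail Index}

For Pareto laws on $[\beta,\infty)$ and the score $1/\alpha$, the policy $\pi_1$ is asymptotically optimal \cite{CK}. Now translate each law to the origin, so that
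\[
f_{\alpha,\beta}(x)=\frac{\alpha\beta^\alpha}{(x+\beta)^{1+\alpha}},\qquad x>0,\quad\alpha,\beta>0 .
\]
The ratio of the upper quartile to the median is $2^{1/\alpha}+1$, so $1/\alpha$ and $\alpha$ are continuous scores. The family omits its exponential limits and so violates C1. We use Corollary \ref{cor:starve} directly, and find that no inflation of the radius helps.

\begin{theorem}
For every consistent estimator, one of the scores $1/\alpha$ and $\alpha$ has the following property. For all $c$ and $\tilde d$, the supremum of $\gamma(\pi_c)$ over pairs of bandits is $1$.
\end{theorem}
\begin{proof}
Let $q_L$ be $f_{1/20,1}$ conditioned on $[0,L]$. There are two cases.

Suppose first that $\limsup_t\bP_{q_L}(\hat\alpha_t\ge1/2)>0$ for every $L$. Use the score $1/\alpha$, with $f_1=f_{1/20,1}$, $f_2=f_{1/15,1}$ and $\rho=10$. Let $h$ have $\alpha\ge1/2$, and let $E$ be the interval from its median to its upper quartile. Then $h(E)=1/4$, and the endpoints of $E$ have ratio at most $5$. Since $xf_{\alpha,\beta}(x)\le\alpha$, every $g$ of score above $10$ has $g(E)\le(\ln5)/10<0.17$. Pinsker's inequality gives $\M_h(10)\ge0.01$. Thus $\gamma(\pi_c)\ge1-100c\,\I(q_L,f_1)$, and $\I(q_L,f_1)=-\ln f_1([0,L])\to0$ as $L\to\infty$.

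Otherwise, $\bP_{q_L}(\hat\alpha_t<1/2)\to1$ for some $L$. Use the score $\alpha$, with $f_1=f_{A+2,A+2}$, $f_2=f_{A+1,1}$ and $\rho=A\ge1$. Since $f_1(x)\ge e^{-2x}$, the divergence $\I(q_L,f_1)$ is bounded in $A$. It remains to show that $\M_h(A)\to\infty$ as $A\to\infty$, uniformly over $h$ with $\alpha<1/2$.

Let $g$ have tail index $\alpha'>A$, and write $D=\I(h,g)$. Rescaling both laws, we may take $g=f_{\alpha',\alpha'}$. Then $g\le1$ and $g([A,\infty))\le2^{-A}$. Apply \eqref{eq:dp} to the interval from $0$ to the median of $h$. It shows that this median is at least $\mu=e^{-2D}/4$. Since the tail index of $h$ is below $1/2$,
\[
h([A,\infty))\ge\sqrt{\mu/A}\ h([\mu,\infty))\ge\frac{e^{-D}}{4\sqrt A}.
\]
Applying \eqref{eq:dp} to $[A,\infty)$ now gives $\sqrt A\,\ln2\le4e^D(D+\ln2)$. So $D\to\infty$ with $A$, uniformly in $h$ and $g$.
\end{proof}

\appendix
\section{Proofs of the Lemmas}

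\begin{proof}[Proof of Lemma \ref{lem:starve}]
For large $t\in\mathcal T$, define
\[
A_t=\{u_1(n_t,t)\le\rho\},\qquad B_t=\{u_2(n,l)>\rho\text{ for all }n\ge t,\ l\ge n_0\}.
\]
These events depend on the sample sequences of different bandits, so they are independent. By a), $\bP(B_t)\to1$.

Suppose bandit $1$ is activated for the $(t+1)$st time at a time $n+1\le n_t$. Then $n\ge t$ and $u_1(n_t,t)\ge u_1(n,t)\ge u_2(n,T^2(n))$. This is impossible on $A_t\cap B_t$. Hence
\[
\E[T^o_\pi(n_t)]\ge(n_t-t)\,\bP_{f_1}(A_t)\,\bP(B_t).
\]
Let $S_t=\sum_{l\le t}\ln(q(X_l)/f_1(X_l))$, where $X_1,X_2,\dots$ are the samples of bandit $1$. For every $\epsilon>0$,
\[
\bP_{f_1}(A_t)\ge e^{-t(r+\epsilon)}\,\bP_q\left(A_t\cap\{S_t\le t(r+\epsilon)\}\right).
\]
Under $q$ we have $S_t/t\to r$ almost surely, so by b) the last probability stays bounded away from $0$. As $\epsilon$ is arbitrary, $\bP_{f_1}(A_t)\ge n_t^{-r/R-o(1)}$, and the claim follows.
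\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
Let bandit $1$ be optimal and bandit $i$ sub-optimal, and fix $\rho\in(s(f_i),s^*)$. Write $r(l,t)=c\ln l/(t-\tilde d(t))$. If $i$ is activated at a time $l+1\le n$ after the initial phase, then $u_i(l,T^i(l))>\rho$ or $u_1(l,T^1(l))\le\rho$. We count the two kinds of activation separately.

For the first kind, let $\mu_x=\inf\{\M_h(\rho):h\in\F,\ \I(h,f_i)\le x\}$. By continuity of $s$, the set $\{s>\rho\}$ is at positive total variation distance from $f_i$. So Pinsker's inequality gives $\mu_x>0$ for small $x>0$. By \eqref{eq:dual}, an activation of the first kind with $T^i(l)=t$ requires
\[
\I(\hat f^i_t,f_i)>x\qquad\text{or}\qquad t-\tilde d(t)<\frac{c\ln n}{\mu_x}.
\]
Each value of $t$ is used at most once. By \eqref{eq:sum} and $\tilde d(t)=o(t)$, the expected number of these activations is at most $(c/\mu_x+o(1))\ln n$.

The expected number of the second kind is at most $\Sigma=\sum_{l=2}^n\sum_{t\ge n_0}\bP(u_1(l,t)\le\rho)$. If $u_1(l,t)\le\rho$, then $\I(\hat f^1_t,f_1)\ge r(l,t)$ and $s(\hat f^1_t)\le\rho$. The latter forces $\I(\hat f^1_t,f_1)\ge x_0$ for a constant $x_0>0$. A maximum dominates every convex combination, so \eqref{eq:tail} gives, for any $w\in[0,1]$,
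\[
\bP(u_1(l,t)\le\rho)\le C_{f_1}\exp\left(b_t-\frac{wtx_0}{k}-\frac{(1-w)\,t\,r(l,t)}{k}\right).
\]
Take $w>0$ constant. Since $t\,r(l,t)\ge c\ln l$ and $b_t=o(t)$, we get $\Sigma=O\big(\sum_{l\le n}l^{-(1-w)c/k}\big)$. Letting $w\downarrow0$ proves $\gamma(\pi_c)\le(1-c/k)^+$.

For the second claim, let $c=k$ and $w=\tilde d(t)/(2t)$. As $\tilde d\ge1$,
\[
\frac{(1-w)\,t\,r(l,t)}{k}=\frac{t-\tilde d(t)/2}{t-\tilde d(t)}\,\ln l\ge\left(1+\frac1{2t}\right)\ln l .
\]
Summing over $l$ first,
\[
\Sigma\le C_{f_1}\sum_{t}2t\exp\left(b_t-\frac{\tilde d(t)x_0}{2k}\right),
\]
which is finite by the growth of $\tilde d$. Hence $\limsup_n\E[T^i(n)]/\ln n\le k/\mu_x$. For a regular score, $\mu_x\to\M_{f_i}(\rho)$ as $x\downarrow0$, and $\M_{f_i}(\rho)\to\M_{f_i}(s^*)$ as $\rho\uparrow s^*$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cells}]
Regard all laws as laws on $[-\infty,\infty]$, where they form a compact space. We first show that if $p_l\to p$, $f_l\to f$ and $m_l\to\infty$, then
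\begin{equation}\label{eq:lsc}
\liminf_l\I_{m_l}(p_l,f_l)\ge\I(p,f).
\end{equation}
We use the Donsker--Varadhan formula $\I(p,f)=\sup_\phi\left(\int\phi\,dp-\ln\int e^\phi df\right)$, where $\phi$ ranges over bounded continuous functions \cite[Lemma 1.4.3]{DE}. A continuous $\phi$ on $[-\infty,\infty]$ is a uniform limit of functions $\phi_m$ that are constant on the cells of the $m$th partition. The same formula on the cells gives
\[
\I_{m_l}(p_l,f_l)\ge\int\phi_{m_l}\,dp_l-\ln\int e^{\phi_{m_l}}df_l\ \longrightarrow\ \int\phi\,dp-\ln\int e^\phi df .
\]
Taking the supremum over $\phi$ proves \eqref{eq:lsc}.

Suppose a) fails for laws $p_l$ along $m_l\to\infty$. Pass to a subsequence with $p_l\to p$. Choose $h\in\F$ with $\I(h,f)\le\kappa\I(p,f)$ for all $f\in\F$. If $p$ has a density, any $h\in H_\kappa(p)$ serves. If not, $\I(p,\cdot)\equiv\infty$ on $\F$ and any $h$ serves. The failure of a) gives $f_l\in K$ with
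\[
\I(h,f_l)>\kappa\,\I_{m_l}(p_l,f_l)+\epsilon .
\]
Along a further subsequence, $f_l\to f\in K$. By C2 and \eqref{eq:lsc}, $\infty>\I(h,f)\ge\kappa\I(p,f)+\epsilon$. This contradicts the choice of $h$.

Suppose b) fails along $m_l\to\infty$, for laws $p_l$ and densities $h_l,f_l\in K$. Pass to a subsequence along which these converge to $p$, $h$ and $f$. By \eqref{eq:lsc}, $\I(p,h)=0$, so $p=h$. Then C2 and \eqref{eq:lsc} give $\infty>\I(h,f)\ge\I(h,f)+\epsilon$, which is impossible.
\end{proof}

\end{document}
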